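# MEAN ARC LENGTH BOUNDS THE COST OF PIECEWISE POLYNOMIAL PROBABILITY-ONE HOMOTOPIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sard's theorem makes the zero curves of a probability-one homotopy nonsingular, but it does not say what they cost to follow. This paper gives a bound that contains no condition number. Let $H$ be a map from a box in $E^{n+1}$ to $E^n$ that has Lipschitz constant $K$ and is polynomial of degree at most $d$ on each cell of the integer grid. Let $a$ be uniform in a cube of side $\sigma\le1$, and let $L$ be the mean length of the whole set $H^{-1}(a)$. With probability at least $1-\delta$, a Taylor method follows any arc of this set in $O(n^4d^2\ln(2nd)(1+K/\sigma)\delta^{-2}L)$ steps, each of polynomial bit cost for rational data. The result applies to four homotopies of Watson, Bixler, and Poore. A scale-invariant version solves every rational $P$-matrix linear complementarity problem exactly, with probability at least $1-\delta$, in time polynomial in the input size and $1/\delta$ and linear in the mean logarithmic length of an interior zero curve. In the general bound, $L$ cannot be replaced by the length of the tracked curve unless PPAD has randomized polynomial-time algorithms. No polynomial bound on the mean lengths themselves is claimed.

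**Key words.** probability-one homotopy, arc length, linear complementarity problem, condition number, Markov inequality

**AMS(MOS) subject classifications.** 65H20, 65Y20, 90C33

**1. Introduction.** For a real $n\times n$ matrix $M$ and an $n$-vector $q$, the linear complementarity problem (LCP) $(q,M)$ asks for vectors $w,z$ with
$$w-Mz=q,\qquad w\ge0,\quad z\ge0,\quad w_iz_i=0\quad(i=1,\dots,n).$$
It can be attacked by pivoting [12], which may take exponentially many steps [15], or by following the zero curve of a probability-one homotopy [5], [22], [23]. Watson, Bixler, and Poore [24] compared several homotopies for it. They found that those with no singularities on the zero curve performed best, with step counts that depended little on $n$.

The absence of singularities is only a qualitative property. A short nonsingular curve can be exponentially ill conditioned for almost every value of the random parameter (see §4). This raises a question about the method as a whole. Once the parameter is random, can anything other than length make the zero set expensive to trace?

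Existing bounds do not answer this. The analysis of Newton continuation integrates a condition number along the curve [18], and that integral has polynomial mean for complex systems whose coefficients are all randomized [2], [3]. For randomly perturbed smooth real problems, Attias et al. [1] bound length and conditioning separately and obtain a running time exponential in $n$. For convex problems, the work of interior methods is related to the curvature and Riemannian length of the central path [16], [20]. For nonmonotone LCPs the standard bounds involve the handicap of $M$, which can be exponentially large; see [11], and [6], [13] for recent work.

The present paper answers the question for piecewise polynomial homotopies $H(x)=a$ with a random vector $a$. There are four results.

1. With high probability, the cost of tracking is at most a polynomial times the mean length of the whole zero set (Theorem 4.3). The polynomial depends on the dimension, the degree, the input size, and the ratio of the Lipschitz constant to the size of the randomization.
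2. For a rational $P$-matrix LCP, an interior homotopy finds the exact solution of the unperturbed problem at a cost that is, with high probability, a polynomial in the input size times the mean logarithmic length of its single zero curve (Theorem 6.2). The handicap does not appear.
3. If a random linear term is also added, mean length can be replaced by the mean number of real solutions along the homotopy, at the price of another polynomial factor (Theorem 7.1).
4. The length of the tracked curve alone is not enough. There are piecewise quadratic homotopies whose tracked curve has polynomial length for almost every $a$, and whose target problem is PPAD-hard (Theorem 8.1).

The main observation is that arc length, averaged over $a$, has density $|V|$, where $V$ is a polynomial tangent field. By Markov's inequality in $L^1$, a polynomial changes slowly in relative terms at most points of this measure, however ill conditioned the Jacobian matrix is there. Conditioning then affects only the order of the predictor and the working precision, and only through its logarithm.

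Several ingredients come from earlier work. The quantity $\gamma$ below is modeled on Smale's [19], and Lemma 4.2 is a quantitative Sard theorem in the spirit of Yomdin [25]. Power series predictors are used for path tracking in [21]. Pouly and Graça [17] solve polynomial differential equations by Taylor methods in time polynomial in a length that includes elapsed time. Their bound does not give ours, since $V$ may be exponentially small.

Section 2 fixes notation, §§3–4 prove the general bound, §§5–6 treat the LCP, §7 counts solutions, §8 proves the hardness result, and §9 concludes.

**2. Preliminaries.** Let $E^n$ be real Euclidean space, with norm $|\cdot|$, and put $N=n+1$. Points of $E^N$ are written $x=(x_0,\dots,x_n)$, where $x_0$ is the homotopy parameter. The vector of ones is $e$, and $y_+$, $y_-$ are the positive and negative parts of $y$. The letter $c$ denotes absolute constants, which may differ between occurrences.

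Let $B\subset E^N$ be a box with integer vertices, divided into unit cubes called *cells*. A map $H:B\to E^n$ is a *spline of degree* $d\ge1$ if it is continuous and agrees on each cell with a polynomial map of total degree at most $d$. No differentiability across cells is required. Let $K>0$ be a Lipschitz constant of $H$ in the maximum norms.

The spline has *size* $S$ if two conditions hold. First, the coordinates of the vertices of $B$, and the numerators and a common denominator of the coefficients of each piece, are at most $2^S$ in absolute value. Second, the piece belonging to a given cell can be evaluated at any rational point of $E^N$ in time polynomial in $S$ and the bit length of the point.

Write $Z_a=H^{-1}(a)$, and let $\ell(a)$ be its length. On each cell define the *tangent field* $V$ by
$$V_j=(-1)^j\det(DH\text{ with column }j\text{ deleted}),\qquad j=0,\dots,n.$$
Then $DH\,V=0$, the norm $|V|$ is the product of the singular values of $DH$, and $V$ has degree at most $m=nd$. For measurable $f\ge0$, the coarea and area formulas [7] read
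$$\int_{E^n}\int_{Z_a}f\,ds\,da=\int_Bf\,|V|\,dx,\tag{2.1}$$
$$\int_{E^n}\sum_{x\in Z_a\cap F}f(x)\,da=\int_Ff\,|V_j|,\tag{2.2}$$
where $F$ is a measurable part of a hyperplane $x_j=\text{const}$.

LEMMA 2.1. *For almost all $a$, the set $Z_a$ is a finite disjoint union of piecewise smooth arcs and loops, oriented by $V$. It crosses facets of cells transversally and misses their lower dimensional faces. The endpoints of its arcs are its points on $\partial B$.*

*Proof.* Apply Sard's theorem to each piece and to its restriction to each facet. Faces of dimension below $n$ have images of measure zero. On a facet $x_j=\text{const}$, the component $V_j$ depends only on the restriction of $H$ to the facet. It is therefore the same from both sides, so an arc leaving one cell enters the next. □

We use Markov's inequality in $L^1$, due to Hille, Szegő, and Tamarkin [9]. If $f$ is a polynomial of degree at most $m$, where $m\ge1$, and $I$ is an interval of length $h$, then
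$$\int_I|f'|\le\frac{cm^2}{h}\int_I|f|,\qquad\text{and hence}\qquad\max_I|f|\le\frac{cm^2}{h}\int_I|f|.\tag{2.3}$$
The same holds for vector-valued $f$, because a Euclidean norm is a constant multiple of the average of $|\langle u,\cdot\rangle|$ over unit vectors $u$.

A *metric* on an open set is a continuous family of Euclidean norms $|\cdot|_x$ with the following property. If $r=|y-x|_x<1$, then $y$ lies in the set and
$$(1+r)^{-1}|v|_x\le|v|_y\le(1-r)^{-1}|v|_x\quad\text{for all }v.\tag{2.4}$$
Each norm is extended to a Hermitian norm on complex vectors, and $ds$ denotes length in the metric. Only §6 uses a metric other than $|\cdot|$.

**3. Mean variation of the tangent field.** Let $V$ be a polynomial vector field. Where $V(x)\ne0$, put
$$\gamma(x)=\max\Bigl\{1,\ \max_{k\ge1}\Bigl(\frac{\|D^kV(x)\|_x}{k!\,|V(x)|_x}\Bigr)^{1/k}\Bigr\},$$
where $\|\cdot\|_x$ is the norm of a complex multilinear map. Where $V=0$, the product $\gamma|V|$ is read as $0$. Notice that no matrix is inverted in this definition.

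LEMMA 3.1. *Let $V(x)\ne0$ and $\gamma=\gamma(x)$.*

(a) *If $\xi$ is complex and $|\xi-x|_x\le1/(8\gamma)$, then $|V(\xi)-V(x)|_x\le|V(x)|_x/7$.*

(b) *If $y$ is real and $|y-x|_x\le1/(32\gamma)$, then $\gamma/3\le\gamma(y)\le3\gamma$.*

*Proof.* Part (a) follows by summing the Taylor series. For real $y$ with $|y-x|_x\le1/(8\gamma)$, the same series gives
$$\frac{\|D^kV(y)\|_x}{k!}\le|V(x)|_x\,\gamma^k\sum_{j\ge k}\binom jk8^{k-j}=|V(x)|_x\,\gamma^k(8/7)^{k+1}.$$
By (a) and (2.4),
$$\frac{\|D^kV(y)\|_y}{k!\,|V(y)|_y}\le\frac{12}{7}\Bigl(\frac{9\gamma}{7}\Bigr)^k,$$
so $\gamma(y)\le3\gamma$. Under the hypothesis of (b) we then have $|x-y|_y\le1/(8\gamma(y))$, and the roles of $x$ and $y$ can be exchanged. □

LEMMA 3.2. *Use one fixed Euclidean norm and orthonormal coordinates for it. Let $V$ have degree at most $m$, where $m\ge1$, and let $\mu\ge1$. Suppose that sets $Q'\subset Q$ satisfy*
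$$\int_{Q'}|\partial^\alpha V|\le\mu^{|\alpha|}\int_Q|V|$$
*for every multi-index $\alpha$. Then*
$$\int_{Q'}\gamma\,|V|\le cN\mu\ln(2m)\int_Q|V|.$$

*Proof.* Put $T_k=\sum_{|\alpha|=k}|\partial^\alpha V|/\alpha!$. Then $\|D^kV\|/k!\le T_k$, so
$$\gamma\le1+\sum_{k=1}^m(T_k/|V|)^{1/k}.$$
Since $\sum_{|\alpha|=k}1/\alpha!=N^k/k!$, Hölder's inequality gives
$$\int_{Q'}T_k^{1/k}|V|^{1-1/k}\le\Bigl(\int_{Q'}T_k\Bigr)^{1/k}\Bigl(\int_{Q'}|V|\Bigr)^{1-1/k}\le\frac{N\mu}{(k!)^{1/k}}\int_Q|V|.$$
Now use $(k!)^{-1/k}\le3/k$ and sum over $k$. □

For a spline $H$, define
$$\Gamma(a)=\int_{Z_a}\gamma\,ds+\#\{\text{points of }Z_a\text{ on facets of cells}\}.$$
For a cube $A\subset E^n$, let $A^\kappa$ be its $\kappa$-neighborhood in the maximum norm.

PROPOSITION 3.3. *For every cube $A$ and every $\kappa>0$,*
$$\int_A\Gamma(a)\,da\le cn^3d^2\ln(2nd)\Bigl(1+\frac K\kappa\Bigr)\int_{A^\kappa}\ell(a)\,da.$$

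*Proof.* Divide each cell into cubes of side $h=1/\lceil K/\kappa\rceil$. Let $\mathcal Q$ be the family of those that meet $H^{-1}(A)$. Each $Q\in\mathcal Q$ lies in $H^{-1}(A^\kappa)$, so (2.1) gives
$$\sum_{Q\in\mathcal Q}\int_Q|V|\le\int_{A^\kappa}\ell(a)\,da.$$
Applying (2.3) along coordinate lines verifies the hypothesis of Lemma 3.2 with $Q'=Q$ and $\mu=cm^2/h$. It also gives $\int_F|V|\le\mu\int_Q|V|$ for each of the $2N$ facets $F$ of $Q$. Sum these bounds over $\mathcal Q$. The first part of $\Gamma$ is then bounded by (2.1), and the second by (2.2). □

**4. Tracking the zero curve.** We first describe how to cross one box. Let $C$ be a rational box with sides of length at least $1$. Let $P$ be a $C^2$ map into $E^n$, and let $V$ be a polynomial field with $DP\,V=0$. Let $\omega$ be an arc of $P^{-1}(a)\cap C$, oriented by $V$, that meets $\partial C$ exactly at its two endpoints.

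For $R\ge100N$, call $\omega$ *$R$-regular* if the following hold.

(i) Within Euclidean distance $1/R$ of $\omega$, the quantities $\|DP\|$, $\|D^2P\|$, $|V|$, $\|DV\|$ are at most $R$, and the metric is within a factor $R$ of $|\cdot|$.

(ii) On $\omega$ the least singular value of $DP$ is at least $1/R$ and $\gamma\le R$. Also $\int_\omega\gamma\,ds\le R$.

(iii) Each $x\in\omega$ has an index $j$ such that $|V_j(x)|\ge1/R$ and $x$ is at distance at least $1/R$ from every facet of $C$ not orthogonal to the $j$th axis.

The algorithm has one integer parameter $p$, which is both the order and the precision. One *step* from a rational point $y$ has three parts.

*Predict.* Choose a rational $\nu$ with $|V(y)|_y\le\nu\le2|V(y)|_y$. Compute the Taylor polynomial $\pi(\theta)$ of degree $p$ of the solution of $\xi'=V(\xi)/\nu$, $\xi(0)=y$. Write
$$\pi'(\theta)=\sum_ku_k\theta^k,\qquad\pi'(\theta)-V(\pi(\theta))/\nu=\sum_{k\ge p}v_k\theta^k.$$
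The second polynomial is the *defect*.

*Choose the step size.* Let $\tau$ be the largest of $1,\frac12,\frac14,\dots$ such that
$$(4\tau)^k|u_k|_y\le\tfrac12,\qquad(2\tau)^k|v_k|_y\le1\qquad\text{for all }k\ge1.\tag{4.1}$$
Round $\pi(\tau)$ to $p$ binary places, and adjust the linear coefficient of $\pi$ so that the arc ends at the rounded point.

*Test for exit.* If $\pi((0,\tau])$ misses $\partial C$, continue from $\pi(\tau)$. Otherwise locate the first intersection, refine it by Newton's method for $P=a$ within that facet, and stop.

LEMMA 4.1. *There is an absolute constant $c_0$ with the following property. Let $\omega$ be $R$-regular and $p\ge c_0\ln R$. Start on the entry facet, within $2^{-p}$ of the initial point of $\omega$. Then the algorithm stays within $R^c2^{-p}$ of $\omega$. After at most $c(1+\int_\omega\gamma\,ds)$ steps it stops on the exit facet, within $2^{-p}$ of the final point.*

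*Proof.* We first bound the step size from below. Put $\gamma=\gamma(y)$. By Lemma 3.1(a) and the existence theorem for holomorphic differential equations, $\xi$ is holomorphic for $|\theta|\le1/(16\gamma)$, and $|\xi'-u_0|_y\le1/7$ there. Cauchy's estimate gives $|u_k|_y\le(16\gamma)^k/7$ for $k\ge1$.

For $|\theta|\le1/(32\gamma)$ it follows that $|\pi'-u_0|_y\le1/7$. Thus $\pi(\theta)$ lies in the ball of Lemma 3.1(a), and the defect has norm at most $2/7$. Hence $|v_k|_y\le(32\gamma)^k$. So (4.1) holds whenever $\tau\le1/(64\gamma)$, and
$$\tau\ge1/(128\gamma(y)).\tag{4.2}$$
Conversely, (4.1) implies that on $[0,\tau]$, before rounding,
$$\tfrac13\le|\pi'|_y\le\tfrac76,\qquad|\pi'-V(\pi)/\nu|_y\le2^{1-p}.\tag{4.3}$$

Next we show that the computed path $y(\theta)$ follows $\omega$. Call a quantity *negligible* if it is at most $R^c2^{-p}$. Taking $c_0$ large puts every negligible quantity below each fixed power of $1/R$ used in the argument.

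Parametrize $\omega$ by Euclidean length, and prolong it by a small fixed power of $1/R$ at both ends, as an integral curve of $V/|V|$. Its curvature is at most $R^c$. By (iii), the prolongations move away from $C$ at a rate of at least $R^{-c}$. While $y$ stays in a tube about this curve whose radius is a sufficiently small fixed power of $1/R$, it has a continuously varying foot $\omega(\phi)$, defined by
$$\langle y-\omega(\phi),\omega'(\phi)\rangle=0.\tag{4.4}$$

Consider the first $10^4R$ steps, for as long as $y$ stays in the tube. There $\gamma(y)\le cR$ by Lemma 3.1(b). By (4.2), rounding changes $\pi$, $\pi'$, and the defect negligibly. Since $DP\,V=0$, (4.3) shows that $dP(y)/d\theta$ is negligible, and therefore so is $P(y)-a$.

The vector $y-\omega(\phi)$ is orthogonal to the kernel of $DP(\omega(\phi))$. So (i), (ii), and Taylor's formula give
$$|P(y)-a|\ge|y-\omega(\phi)|/(4R).$$
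Thus $y-\omega(\phi)$ is negligible, and the path cannot leave through the side of the tube. Differentiating (4.4) gives
$$\phi'\,\bigl(1-\langle y-\omega,\omega''\rangle\bigr)=\langle y',\omega'\rangle.$$
With (4.3), this shows that the foot moves forward, with velocity $y'$ up to a negligible error.

In a completed step from $y$, consider the initial time interval of length $1/(128\gamma(y))$. By (4.3) and (2.4), the foot covers metric length at least $1/(512\gamma(y))$ in this time. By Lemma 3.1(b), $\gamma\ge\gamma(y)/3$ on that piece. Each completed step therefore uses at least $1/1536$ of the integral of $\gamma$. The prolongations add at most $1$ to this integral, so the path meets $\partial C$ within $1536(1+\int_\omega\gamma\,ds)+1<10^4R$ steps.

At the first such meeting, say on a facet orthogonal to axis $j$, the foot is negligibly close to that facet and within negligible arc length of $\omega$. The index in (iii) must therefore be $j$. Both curves have $j$th tangent components of the same sign and of size at least $R^{-c}$. The sign is outward, since $y$ arrives from inside $C$. Hence $\omega$ ends within negligible distance of $y$.

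Finally, (ii) and (iii) bound the inverse Jacobian matrix of $P$ on this facet by $R^c$. Newton's method therefore restores the accuracy $2^{-p}$. □

For a spline of size $S$, a step takes time polynomial in $n,d,S,p$. Values of $DP$, and compositions of $V$ with univariate polynomials, are obtained exactly by interpolation. The derivative $\xi^{(k)}(0)$ is an integer polynomial of degree $k$ in the Taylor coefficients of $V/\nu$ at $y$. Together with the bound on $u_k$, this shows that the coefficients of $\pi$ have polynomial bit length. The exit test is univariate root isolation. Only polynomially many bits of $a$ are read.

Since $R$ enters only through its logarithm, a very crude form of Sard's theorem is enough.

LEMMA 4.2. *Let $H$ be a spline of degree $d$ and size $S$, and let $a$ be uniform in a cube of side $\sigma\le1$. There is an $R$, with $\ln R$ polynomial in $n,d,S,\ln(1/\sigma\delta)$, such that the following has probability at least $1-\delta$. For every cell $C$, every arc of $Z_a\cap C$ with endpoints on $\partial C$ is $R$-regular.*

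*Proof.* Let $U\ge1$ bound the norms of the pieces, their tangent fields, and all their derivatives, within distance $1$ of the respective cells. We can take $\ln U$ polynomial. Fix a cell $C$ and $0<\eta<1$, and put
$$g(x)=\max_j\min\Bigl\{|V_j(x)|,\ \min_{i\ne j}\operatorname{dist}(x_i,\mathbb Z)\Bigr\},\qquad f=\min\{g,\eta\}.$$

Fix $j$. If $g(x)<\eta$, then either $|V_j(x)|<\eta$, or the projection of $x$ along axis $j$ lies in a fixed set of measure at most $2n\eta$. So on $\{g<\eta\}$, $|V_j|$ is bounded by a function of that projection whose integral is at most $3nU\eta$.

On a segment of $C$ parallel to axis $j$, the variation of $f$ is at most the sum of the variations of the functions $\min\{|V_k|,\eta\}$ and $\min\{\operatorname{dist}(x_j,\mathbb Z),\eta\}$. Counting monotone pieces bounds this sum by $cNm\eta$. Therefore
$$\int_C|\langle V,\nabla f\rangle|\le\sum_j\int_C|V_j|\,|\partial_jf|\le cN^3mU\eta^2.$$
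By (2.1), the left side is the integral over $a$ of the variation of $f$ along $Z_a\cap C$. That variation is thus less than $\eta/2$, except for a set of $a$ of measure at most $cN^3mU\eta$.

By (2.2), the values $a$ for which $Z_a$ meets $\partial C\cap\{g<\eta\}$ have measure at most $6N^2U\eta$. Outside these two sets, $g\ge\eta/2$ along every arc with an endpoint on $\partial C$.

There are at most $2^{(S+1)N}$ cells. Choose $\eta$, with $\ln(1/\eta)$ polynomial, so that the total exceptional measure is at most $\delta\sigma^n/2$. For the remaining $a$ we obtain (iii). We also obtain $|V|\ge\eta/2$, so the least singular value is at least $\eta/(2U^{n-1})$ and $\gamma\le2U/\eta$.

Finally, the mean of $\ell(a)$ is at most $U\operatorname{vol}(B)/\sigma^n$. So $\ell(a)\le2U\operatorname{vol}(B)/(\delta\sigma^n)$ with probability at least $1-\delta/2$, which bounds $\int\gamma\,ds$. □

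THEOREM 4.3. *Let $H$ be a spline of degree $d$, size $S$, and Lipschitz constant $K$. Let $a$ be uniform in a cube of side $\sigma\le1$, let $L$ be the mean of $\ell(a)$, and let $0<\delta,\epsilon<1$. Then the following holds with probability at least $1-\delta$. Given either endpoint of any arc of $Z_a$ to polynomially many bits, the algorithm traces the arc and finds its other endpoint, to accuracy $\epsilon$, in at most*
$$c\,n^4d^2\ln(2nd)\Bigl(1+\frac K\sigma\Bigr)\frac{L}{\delta^2}$$
*steps. Each step takes time polynomial in $n,d,S$, and $\ln(1/\sigma\delta\epsilon)$.*

*Proof.* Take $R$ from Lemma 4.2 with $\delta/3$ in place of $\delta$, and let $p$ be a large multiple of $\ln(R/\epsilon)$. Apply Lemma 4.1 cell by cell, using $-V$ if the arc is traversed backward. The total number of steps is at most $c\Gamma(a)$.

Put $\kappa=\delta\sigma/(6n)$, and write the given cube as $A^\kappa$. Then $a\in A$ with probability at least $1-\delta/3$. By Proposition 3.3, the mean of $\Gamma(a)1_A(a)$ is at most
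$$cn^4d^2\ln(2nd)(1+K/\sigma)L/\delta.$$
A nonnegative random variable exceeds $3/\delta$ times its mean with probability at most $\delta/3$. □

The theorem does not follow from a bound on the condition number. For example, let $\psi(s)=2\operatorname{dist}(s,2\mathbb Z)$ and $B=[0,n]\times[-1,4]^n$. Start with $H(0,z)=z$. For $k=1,\dots,n-1$, as $\lambda$ runs through $[k-1,k]$, change component $k+1$ linearly into $z_{k+1}-\psi(z_k)$. Keep the map fixed for $n-1\le\lambda\le n$.

Here $K\le5$, and for $a\in[0,1]^n$ the zero set is one arc of length at most $3n$. Yet for almost every $a$, the least singular value of $DH$ is at most $2^{1-n}$ throughout the last interval.

**5. Artificial and natural homotopies.** Let $M$ be rational and strictly semimonotone, which means that
$$\beta=\min_{z\ge0,\ \|z\|_\infty=1}\ \max_iz_i(Mz)_i>0.$$
Let $q$ be rational. After multiplying $(q,M)$ by a positive scalar, assume that $\|M\|_\infty\le\frac12$ and $\|q\|_\infty\le1$; the number $\beta$ refers to the scaled matrix. Every $z\ge0$ then has an index $i$ with
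$$z_i\ge\beta\|z\|_\infty,\qquad(Mz)_i\ge\beta\|z\|_\infty.\tag{5.1}$$

The artificial homotopies of [24] use Mangasarian's map [14]
$$F_i(z)=-|w_i-z_i|^3+w_i^3+z_i^3,\qquad w=Mz+q.$$
Put $t=\lambda/(1-\lambda)$, and in $\Psi$ write $a_i$ for the parameter $a_i^3$ of [24]. The equations become
$$\rho:\ \ z_i+tF_i(z)=a_i,\qquad\qquad\Psi:\ \ z_i^3+tF_i(z)=a_i.$$
We use the coordinates $(t,y)$ with $y=w-z$. This is possible because $\|(M-I)^{-1}\|_\infty\le2$.

The natural homotopies of [24] relax $M$ or $q$. Put $w=y_+$ and $z=y_-$, and add $a$ to the right-hand side of the LCP. Their zero sets are then given by
$$\Lambda:\ \ y_+-[(1-\lambda)I+\lambda M]\,y_--q=a,$$
$$\Theta:\ \ y_+-My_--\lambda q-(1-\lambda)\|q\|_\infty e=a.$$

THEOREM 5.1. *Let $M,q,\beta$ be as above. In each case below, let $L$ be the mean length of the zero set in the stated coordinates and range.*

(a) *Let $a$ be uniform in $(0,1)^n$, and let $0\le t\le T$ for a positive integer $T$. Almost surely, the curve of $\rho$ or $\Psi$ from $t=0$ reaches a point at $t=T$ where $|\min\{z_i,w_i\}|\le T^{-1/3}/\beta$ for all $i$. With probability at least $1-\delta$ it is traced in at most $cn^4\ln(2n)\,T\beta^{-3}\delta^{-2}L$ steps.*

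(b) *Let $a$ be uniform in $(0,\sigma)^n$ with $\sigma\le1$, and let $0\le\lambda\le1$. Almost surely, the curve of $\Lambda$ or $\Theta$ from $\lambda=0$ reaches a solution of $(q+a,M)$. With probability at least $1-\delta$ it is traced in at most $cn^4\ln(2n)(\beta\sigma)^{-1}\delta^{-2}L$ steps.*

*Proof.* Restrict $y$ to the box $\|y\|_\infty\le\lceil5/\beta\rceil$.

(a) If $u=\min\{z_i,w_i\}$ and $v=\max\{z_i,w_i\}$, then $F_i=u(3v^2-3uv+2u^2)$. So $F_i$ has the sign of $u$, and $|F_i|\ge|u|^3$. It follows that $z>0$ on the zero set.

If $\|z\|_\infty>1/\beta$, then (5.1) gives an index with $z_i>1$ and $w_i>0$, which contradicts $a_i<1$. The zero set therefore misses the sides of the box. It has exactly one point at $t=0$, so by Lemma 2.1 the arc from that point ends at $t=T$. There $|F_i|\le\beta^{-3}/T$. Both maps are splines of degree $4$ with $K\le cT\beta^{-3}$, and Theorem 4.3 applies.

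(b) If $\|z\|_\infty>2/\beta$, then (5.1) gives an index with $z_i>0$ and $w_i>0$, which is impossible. So the zero set again misses the sides of the box. The zero at $\lambda=0$ is unique; for $\Theta$ this follows from (5.1), since the right-hand side of the LCP is positive. Both maps are splines of degree $2$ with $K\le c/\beta$. Conclude as in (a). □

The singularities of $\Lambda$ and $\Theta$ found in [24] are the crossings of the hyperplanes $y_i=0$. Their number is included in $\Gamma(a)$. So once $q$ is perturbed, they too are controlled by mean length.

**6. An interior homotopy for $P$-matrices.** Theorem 5.1 gives approximate solutions, and its bounds depend on $1/\beta$. For $P$-matrices, both limitations are removed by measuring length in relative terms.

Let $M$ be a rational $P$-matrix (all principal minors are positive), let $q$ be rational, and let $S$ be their total bit length. Apply the standard homotopy to the polynomial form of the LCP:
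$$\lambda z_i(Mz+q)_i+(1-\lambda)(z_i-a_i)=0,\qquad a\in[1,2]^n.$$
This is a continuation of the type studied in [10]. Unlike the Kojima–Saigal homotopy in [24], it needs no feasible starting point.

Put $t=(1-\lambda)/\lambda$, $x=(t,z)$, and $w=Mz+q+te$. The equations become $P(x)=a$, where
$$P_i(x)=z_iw_i/t\qquad\text{on}\qquad\Omega=\{x:\ t>0,\ z>0,\ w>0\}.$$
Give $\Omega$ the *logarithmic metric*
$$ds^2=(dt/t)^2+\sum_i(dz_i/z_i)^2+\sum_i(dw_i/w_i)^2,$$
which satisfies (2.4).

In this section $V$ denotes $-t^N$ times the vector of signed minors of $DP$. It is a polynomial field of degree at most $N$. Expansion in the principal minors of $M$ gives
$$-V_0=t\det\bigl(\operatorname{diag}w+(\operatorname{diag}z)M\bigr)\ge t\prod_iw_i.\tag{6.1}$$

LEMMA 6.1. *For $a\in[1,2]^n$, the set $P^{-1}(a)$ is a single curve, which is a graph over $0<t<\infty$. There are $b$ and $R$, with $b$ and $\ln R$ polynomial in $S$, such that its part with $2^{-b}\le t\le2^b$ is $R$-regular. The point at $t=2^b$ can be computed to $p$ bits in time polynomial in $S$ and $p$. Polynomially many bits of the point at $t=2^{-b}$ yield the exact solution of $(q,M)$ in polynomial time.*

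*Proof.* A complementary basis is a matrix whose $i$th column is the $i$th column of $I$ or of $-M$. All such matrices are nonsingular. Let $\Delta\ge1$ bound the maximum norms of $M$, $q$, and the inverses of these bases, as well as the denominators of the corresponding basic solutions of $w-Mz=q$. By Cramer's rule, $\ln\Delta$ can be taken polynomial in $S$.

On $P^{-1}(a)$ we have $\min\{z_i,w_i\}\le\sqrt{2t}$. Solve $w-Mz=q+te$ for the larger member of each pair, and then use $z_iw_i\ge t$. This gives
$$\frac{t}{c\Delta^2(1+t)}\le z_i,\,w_i\le c\Delta^2(1+t).\tag{6.2}$$

Let $b$ be an integer that is a large multiple of $\ln(2\Delta)$. At $t=2^b$, the iteration $z_i\mapsto a_i-z_i(Mz+q)_i/t$ contracts the cube $\|z-a\|_\infty\le\frac12$ with factor at most $\frac12$. This gives the starting point. By (6.1), (6.2), and the implicit function theorem, that solution continues to all $t>0$.

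Two solutions at the same $t$ satisfy $(z_i-z_i')(w_i-w_i')\le0$ for all $i$. They are equal, since a $P$-matrix reverses the sign of no nonzero vector [8].

The bounds (6.1) and (6.2) also give $R$-regularity in a box $[2^{-b},2^b]\times[-r,r]^n$, for a large $r$ of polynomial bit length. The index in (iii) is always $j=0$. The length is bounded because the curve is a graph over $t$ with slope at most $|V|/|V_0|$.

At $t=2^{-b}$, take as basic the member of each pair whose computed value is larger. The other members are at most $2\sqrt t$. The resulting basic solution of $w-Mz=q$ is within $c\Delta^2\sqrt t<1/\Delta$ of a nonnegative vector. Its denominators are at most $\Delta$, so it is itself nonnegative. □

THEOREM 6.2. *Let $M$ be a rational $P$-matrix, let $q$ be rational, and let $a$ be uniform in $[1,2]^n$. Let $L$ be the mean logarithmic length of the zero curve over $2^{-b-1}\le t\le2^{b+1}$, with $b$ as in Lemma 6.1. The algorithm finds the exact solution of $(q,M)$. With probability at least $1-\delta$ it takes at most*
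$$c\,n^5\ln(2n)\,\delta^{-2}L$$
*steps, each in time polynomial in $S$.*

*Proof.* By Lemmas 4.1 and 6.1, and since $L\ge1$, it suffices to bound $\int\gamma\,ds$. Put $\kappa=\delta/(4n)$ and
$$D=\{x\in\Omega:\ P(x)\in[1+\kappa,2-\kappa]^n,\ 2^{-b}\le t\le2^b\},$$
$$D^*=\{x\in\Omega:\ P(x)\in[1,2]^n,\ 2^{-b-1}\le t\le2^{b+1}\}.$$
Let $\mathfrak m$ be the measure with density $t^{-N}|V(x)|_x$. By the coarea formula, $\mathfrak m(D^*)=L$. Likewise, $\int_D\gamma\,d\mathfrak m$ is the integral of $\int\gamma\,ds$ over $a\in[1+\kappa,2-\kappa]^n$.

Let $B_x(s)$ be the ball of radius $s$ about $x$ in the norm $|\cdot|_x$. Put $r=\kappa/20$ and $r'=(1-1/N)r$. For $s\ge r/2$, a line that meets $B_x(s)$ cuts a chord of length at least $2r/N$ from $B_x(s+r/N^2)$. Apply (2.3) on such chords, once for each of at most $N$ differentiations. This verifies the hypothesis of Lemma 3.2, in the norm $|\cdot|_x$, with
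$$Q'=B_x(r'),\qquad Q=B_x(r),\qquad\mu=cN^3/r.$$

On $B_x(r)$ the factor $t^{-N}$ varies by a bounded ratio, since $rN\le1/40$. By (2.4), replacing the fixed norm by the metric changes $\gamma$ and $|V|$ by bounded factors. Hence
$$\int_{B_x(r')}\gamma\,d\mathfrak m\le\frac{cN^4\ln(2N)}{r}\,\mathfrak m(B_x(r)).\tag{6.3}$$

Integrate (6.3) against $dx/\operatorname{vol}B_x(r)$, over those $x$ for which $B_x(r')$ meets $D$. For such $x$ we have $B_x(r)\subset D^*$, because $t$ and each $P_i$ vary on this ball by a factor of at most $((1+r)/(1-r))^3\le1+7r$.

For a fixed point $y$, (2.4) gives
$$B_y((1-r)r')\subset\{x:y\in B_x(r')\}\subset\{x:y\in B_x(r)\}\subset B_y(r/(1-r)).$$
The volumes of the first and last balls, and those of the balls $B_x(r)$ involved, agree up to absolute constant factors. So on the left of (6.3) every $y\in D$ receives weight at least $1/c$. On the right every $y\in D^*$ receives weight at most $c$. Therefore
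$$\int_D\gamma\,d\mathfrak m\le cn^5\ln(2n)\,L/\delta.$$
The vector $a$ lies in the smaller cube with probability at least $1-\delta/2$. Conclude as in Theorem 4.3. □

A method that advances along this curve by a bounded logarithmic length per step needs a number of steps at least proportional to the length it covers. Theorem 6.2 attains the mean length up to a polynomial factor, for every $P$-matrix.

**7. Counting solutions.** With more randomness, mean length is controlled by the mean number of real solutions. Let $H$ be a spline on $B=[0,T]\times[-r,r]^n$, and put
$$H_G(\lambda,z)=H(\lambda,z)+Gz,$$
where the entries of $G$ are independent and uniform in $[0,\sigma]$, with $\sigma\le1$. Since $G$ is real, the cost of a step is counted here in arithmetic operations. Lemma 4.2 still applies, because its proof uses only the magnitudes of the coefficients.

THEOREM 7.1. *Let $a$ be uniform in a cube of side $\sigma$ and independent of $G$. Let $\mathcal N$ be the mean of*
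$$\int_0^T\#\{z\in[-r,r]^n:\ H_G(\lambda,z)=a\}\,d\lambda.$$
*With probability at least $1-\delta$, every arc of $H_G^{-1}(a)$ is traced in a number of steps that is at most $\mathcal N$ times a fixed polynomial in $n,d,K,r,1/\sigma,1/\delta$. The same holds, for any $M$, if $H_G$ is instead the map $\Theta$ with $M$ replaced by $M+G$.*

*Proof.* Put $\kappa=\delta\sigma/(12n)$, and write the cube as $A^{2\kappa}$. The determinant $V_0$ is affine in each $G_{ik}$, and Cramer's rule gives
$$V_k=-\sum_i\frac{\partial H_i}{\partial\lambda}\,\frac{\partial V_0}{\partial G_{ik}},\qquad k=1,\dots,n.\tag{7.1}$$

Fix $x$ and all entries of $G$ except $G_{ik}$. Divide $[0,\sigma]$ into equal intervals of length between $\kappa/(2r)$ and $\kappa/r$. As $G_{ik}$ runs through one interval, $H_G(x)$ changes by at most $\kappa$. Apply (2.3), with degree $1$, on each interval where $H_G(x)$ meets $A^\kappa$. Writing $\mathbb E$ for the mean over $G$, we obtain
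$$\mathbb E\Bigl[\Bigl|\frac{\partial V_0}{\partial G_{ik}}\Bigr|\,1_{A^\kappa}(H_G(x))\Bigr]\le\frac{cr}{\kappa}\,\mathbb E\bigl[|V_0|\,1_{A^{2\kappa}}(H_G(x))\bigr].$$
Integrate over $x$, and use (7.1), (2.1), and (2.2). This gives
$$\mathbb E\int_{A^\kappa}\ell(a)\,da\le(1+cn^2Kr/\kappa)\,\sigma^n\mathcal N.$$
The map $H_G$ has Lipschitz constant at most $K+n$. Proposition 3.3 now bounds the mean of $\Gamma(a)1_A(a)$, and the proof ends like that of Theorem 4.3.

For $\Theta$, (7.1) holds for the indices with $y_k<0$. If $y_k>0$, row $k$ of $DH_G\,V=0$ expresses $V_k$ through $V_0$ and the components already bounded, with coefficients of total size at most $K+n$. □

The curve of $\Theta$ is a complementary pivot path, and its pivots are counted in $\Gamma(a)$. So, within a box of polynomial radius, a perturbed LCP can need exponentially many pivots with substantial probability only if the problems along the homotopy have exponentially many solutions on average. This statement assumes that $K$ and $1/\sigma$ are polynomially bounded.

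**8. Short curves that are hard to follow.** Theorem 4.3 charges for components of $Z_a$ that the algorithm never visits. This section shows that the tracked curve alone cannot serve instead. A homotopy can measure its own random vector digit by digit, as a successive approximation converter does, and subtract it.

We use the following consequence of [4] and the usual symmetrization of bimatrix games. Let $M$ be a rational $k\times k$ matrix with entries in $[1,2]$, and let $\epsilon$ be a suitable inverse polynomial in $k$. It is PPAD-hard to find a probability vector $v$ such that
$$v_i>0\quad\Longrightarrow\quad(Mv)_i\le\min_j(Mv)_j+\epsilon.\tag{8.1}$$

THEOREM 8.1. *From such a matrix $M$ one can construct in polynomial time a spline $H$ of degree $2$, with $n$, $S$, $K$, and the sides of $B$ polynomially bounded, that has the following properties for almost all $a\in(0,1)^n$.*

(a) *$Z_a$ has exactly one point at $\lambda=0$. The arc from this point has polynomially bounded length and ends at the final value of $\lambda$.*

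(b) *Any point $x$ at the final value of $\lambda$ with $\|H(x)-a\|_\infty\le1$ yields a solution of (8.1).*

*Hence no algorithm follows the tracked arc, with probability at least $\frac12$, in time polynomial in $n,d,S,K/\sigma$ and the length of that arc, unless every problem in PPAD has a randomized polynomial-time algorithm.*

*Proof.* Put $T=\lceil8/\epsilon\rceil+2$, and let $J$ be an integer chosen below. The variables are $y_i$ and $u_{ij}$, for $i\le k$ and $j\le J$, each in $[-3T,3T]$. Each variable has one component of $H$, with right-hand side $a_i$ or $a_{ij}$. Define
$$\varphi(s)=\max\{s,0\}+\min\{s+1,0\},\qquad\chi(s)=\min\{1,\max\{0,s+1\}\}.$$

At $\lambda=0$ the components are $\varphi(y_i)$ and $u_{ij}$. Each change below is made by linear interpolation over one unit of $\lambda$, for all $i$ at once. For $j=1,\dots,J$, round $j$ consists of four changes.

1. Add $2^{-j}$ to the component of $y_i$.
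2. Replace the component of $u_{ij}$ by $u_{ij}-2\chi(y_i)$.
3. Replace that component by $u_{ij}-2\chi(u_{ij}-2)$.
4. Replace the term added in change 1 by $2^{-j}\chi(u_{ij}-2)$.

After the last round, replace the term $\varphi(y_i)$ by $(y_+-My_-)_i$. Finally, add $1$ to each component of $y$, and do this $T$ times. The result is a spline of degree $2$ with the stated bounds, provided $J$ is polynomial.

By Lemma 2.1, for almost all $a$ every simple path in $Z_a$ from the initial point is an initial part of the tracked arc. We exhibit such a path. Suppose that before round $j$ we have $y_i=r_i\in(0,2^{1-j})$. This holds for $j=1$ with $r_i=a_i$.

During change 1, $\varphi(y_i)$ falls from $r_i$ to $r_i-2^{-j}$. If it passes zero, $y_i$ crosses $[-1,0]$ while $\lambda$ stays fixed. Afterward $\chi(y_i)$ equals the binary digit $b_{ij}$, which is $1$ if $r_i>2^{-j}$ and $0$ if $r_i<2^{-j}$.

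Change 2 moves $u_{ij}$ to $a_{ij}+2b_{ij}$, so that $\chi(u_{ij}-2)=b_{ij}$. Change 3 therefore moves no variable. Change 4 leaves $y_i$ fixed if $b_{ij}=1$, and reverses its motion in change 1 otherwise.

The round ends with $y_i=r_i-2^{-j}b_{ij}\in(0,2^{-j})$, and it adds at most $ck$ to the length. After $J$ rounds we have $y=r$ with $0<r_i<2^{-J}$. Replacing $\varphi$ moves no variable, since $y>0$.

In the final phase the variables $u_{ij}$ stay fixed, because their equations have isolated solutions and involve nothing else. With $w=y_+$ and $z=y_-$, the remaining equations are
$$w-Mz+\tau e=r,\qquad0\le\tau\le T.$$
At $\tau=0$ the only solution is $y=r$, so the arc cannot return there. If $z\ne0$, then some $(Mz)_i\le T$. Hence $\sum_iz_i\le T$ and $\|w\|_\infty\le2T+1$, and the arc ends at $\tau=T$.

In each orthant the solution set is convex, so this part of the arc consists of at most $2^k$ segments. Their endpoints with $\tau<T$ are vertices of the polyhedron
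$$\{(w,z,\tau)\ge0:\ w-Mz+\tau e=r\}.$$
By Cramer's rule these vertices have norm at most $\Delta2^{-J}$, where $\Delta$ depends only on $M$ and $\ln\Delta$ is polynomial. Choose $J$ with $2^{J}\ge2^{k+1}\Delta$. All segments but the last then have total length at most $1$, and the last has length at most $ckT$. This proves (a).

For (b), the given point satisfies $\|w-Mz+Te\|_\infty\le2$. So $(Mz)_i\ge T-2$ for all $i$, and $(Mz)_i\le T+2$ whenever $z_i>0$. Since $\sum_iz_i\ge(T-2)/2$, the vector $v=z/\sum_iz_i$ satisfies (8.1). □

**9. Conclusion.** For piecewise polynomial homotopies, a random vector does more than remove singularities. If its size is at least an inverse polynomial fraction of the Lipschitz constant, then curvature, kinks, and ill conditioning together cost only a polynomial factor beyond the mean length of the zero set. This holds for both the artificial and the natural homotopies of [24]. For $P$-matrices the zero set of the interior homotopy is a single curve, and its mean logarithmic length bounds the cost of an exact solution. In general, Theorem 8.1 shows that the unvisited components cannot be ignored.

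These results do not make the LCP, or the $P$-matrix LCP, solvable in polynomial time, because they do not bound the mean length. They reduce the cost analysis of such homotopies to that one geometric quantity. The algorithm uses high order and high precision, its exponents have not been optimized, and it has not been tested numerically.
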